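# On the Size of the Pre-Kernel and the Complexity of its Single-Valuedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meinhardt (2015) studies the single-valuedness of the pre-kernel through a finite partition of the payoff space into equivalence classes, and through a representation of the pre-kernel as a finite union of solution sets of convex functions. We ask how large these two families have to be. The maximal number of payoff equivalence classes of an $n$-person game is $n^{(2+o(1))n}$. For the pre-kernel, about the square root of this number suffices: it is always a union of $n^{(1+o(1))n}$ polytopes. This is sharp, since there are finite pre-kernels with $n^{(1-o(1))n}$ points. From the table of coalition values, the whole pre-kernel can be determined, and its single-valuedness decided, in time $n^{(1+o(1))n}$ up to a polynomial factor in the bit length of the values. Under the Strong Exponential Time Hypothesis, single-valuedness cannot be decided in time $n^{\gamma n}$ for any $\gamma<1$. This holds even when the pre-nucleolus is known and is an interior point of its payoff equivalence class.

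## 1 Introduction

The pre-kernel of a transferable utility game contains the pre-nucleolus, and for convex games it contains nothing else (Maschler et al., 1972). In general, kernel and pre-kernel are finite unions of polytopes (Davis and Maschler, 1965), which may be disconnected (Kopelowitz, 1967; Stearns, 1968). Maschler and Peleg (1966) gave a representation formula for the kernel and determined its largest possible dimension.

A dual description is due to Meinhardt (2013). He calls two payoff vectors equivalent if they have the same lexicographically smallest most effective coalitions. Each equivalence class carries a convex quadratic function, and the pre-kernel is a finite union of restricted solution sets of these functions. Meinhardt (2015) uses the class of one pre-kernel point to study single-valuedness. To establish single-valuedness along these lines, one has to exclude a second pre-kernel point from every other class. This raises three questions. How many classes can there be? How many convex sets does the pre-kernel really need? And can single-valuedness be recognized substantially faster than by inspecting all of them?

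Choosing a coalition for each ordered pair of players bounds both numbers by $2^{O(n^3)}$. Counting the faces of the arrangement of hyperplanes on which two excesses agree gives $2^{O(n^2)}$. We are not aware of a better bound in the literature. The complexity results known to us concern other tasks: finding one pre-kernel element (Faigle et al., 2001; Meinhardt, 2025), or testing kernel membership in succinctly represented games (Greco et al., 2011).

We answer the three questions with the exact constant in the exponent. The maximal number of classes is $n^{(2+o(1))n}$ (Theorem 3.1). The maximal number of polytopes needed for a pre-kernel is $n^{(1+o(1))n}$, and the same holds for connected components and for isolated points (Corollary 5.1). Single-valuedness can be decided in time $n^{(1+o(1))n}$, which is optimal under the Strong Exponential Time Hypothesis (Theorems 6.1 and 6.2). In terms of the number $P=2^n$ of table entries, this running time is $P^{(1+o(1))\log\log P}$.

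The upper bound rests on a new dual representation. At a given pre-kernel point, only $O(n\log n)$ pairs of players have to be controlled, but these pairs vary from point to point. An integer-valued entropy on partitions of the player set lets us control them without naming them. The lower bounds come from games whose pre-kernel can be determined completely. These games also show that the uniqueness statement for related games in Meinhardt (2015) does not hold on the whole parameter range given there (Example 5.1).

Section 2 fixes the notation, and Section 3 counts the payoff equivalence classes. The new representation is derived in Section 4. Section 5 constructs games with many pre-kernel points, and Section 6 treats the complexity of single-valuedness. Section 7 lists some questions that remain open.

## 2 Some Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. A **game** is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $x\in\mathbb R^n$ we write $x(S)=\sum_{i\in S}x_i$, and $\mathbf 1_S$ is the indicator vector of $S$. Logarithms are to base 2. The set of **pre-imputations** is $\mathcal I^0(v)=\{x\mid x(N)=v(N)\}$, and the **excess** of $S$ at $x$ is $e(S,x)=v(S)-x(S)$.

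Let $\mathcal G_{ij}$ consist of the coalitions that contain $i$ but not $j$. The **maximum surplus** and the **pre-kernel** are
$$
s_{ij}(x)=\max_{S\in\mathcal G_{ij}}e(S,x),\qquad
\mathcal{P}r\mathcal K(v)=\{x\in\mathcal I^0(v)\mid s_{ij}(x)=s_{ji}(x)\text{ for all }i\ne j\}.
$$
The pre-kernel is compact and contains the **pre-nucleolus**, the pre-imputation that lexicographically minimizes the decreasingly ordered vector of excesses. For superadditive games it equals the kernel. For these facts see Peleg and Sudhölter (2007). Our examples have $v(N)=0$. If $v(N)>0$ is required, one may add $|S|$ to every $v(S)$, which merely translates the payoff vectors.

Among the maximizers of $e(\cdot,x)$ in $\mathcal G_{ij}$, take those of least cardinality, and let $S_{ij}(x)$ be the lexicographically first of them. The family $\mathcal S(x)=(S_{ij}(x))_{i\ne j}$, indexed by the ordered pairs, is the family of **lexicographically smallest most effective coalitions**. The **payoff equivalence classes** are the non-empty fibres of the map $x\mapsto\mathcal S(x)$ on $\mathbb R^n$.

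A coalition **separates** two players if it contains exactly one of them. Put
$$t_{ij}(x)=\max\{s_{ij}(x),s_{ji}(x)\},$$
and let $\mathcal T_{ij}(x)$ be the collection of coalitions that separate $i$ and $j$ and have excess $t_{ij}(x)$. Then $s_{ij}(x)=s_{ji}(x)$ if, and only if, $\mathcal T_{ij}(x)$ meets both $\mathcal G_{ij}$ and $\mathcal G_{ji}$.

Both of our constructions use a player set that is a disjoint union $N=A\cup B\cup M$, with $A=\{a_p\mid p\in\mathbb Z_k\}$ and $B=\{b_q\mid q\in\mathbb Z_k\}$. The **marked coalitions** of the **cell** $(p,q)$ are
$$
[p,q,T]=\{a_p\}\cup(B\setminus\{b_q\})\cup T,\qquad T\subseteq M .
$$
A marked coalition contains $a_p$ but not $b_q$ exactly when it belongs to the cell $(p,q)$.

## 3 The Number of Payoff Equivalence Classes

We count the classes by the integer slopes of the convex function $\sum_{i\ne j}s_{ij}$. Counting regions of linearity by their slopes is a standard device of tropical geometry (cf. Zhang et al., 2018).

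**Lemma 3.1.** *The vector $\sum_{i\ne j}\mathbf 1_{S_{ij}(x)}$ determines $\mathcal S(x)$.*

*Proof.* Suppose that $x$ and $y$ give the same vector. Then the affine function
$$\sum_{i\neq j}\big(e(S_{ij}(x),\cdot)-e(S_{ij}(y),\cdot)\big)$$
is constant. Every summand is non-negative at $x$ and non-positive at $y$, so all summands vanish at $x$. Thus $S_{ij}(y)$ also maximizes $e(\cdot,x)$ on $\mathcal G_{ij}$.

The tie-breaking rule selects the maximizer with the least value of the injective function $\omega(S)=\sum_{l\in S}(1-2^{-l})$. Hence $\omega(S_{ij}(x))\le\omega(S_{ij}(y))$ for all pairs. Since $\omega$ is additive, the two sides have the same sum over all pairs. So equality holds for each pair, and $\mathcal S(x)=\mathcal S(y)$. ∎

**Theorem 3.1.** *An $n$-person game has at most $\big((n-1)(n-2)+1\big)^n$ payoff equivalence classes. There are games in which $n^{(2-o(1))n}$ classes meet $\mathcal I^0(v)$.*

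*Proof.* Each coordinate of the vector in Lemma 3.1 is an integer between $n-1$ and $(n-1)^2$. This gives the upper bound.

For large $n$, let $k=\lfloor n/\log n\rfloor$ and $|M|=n-2k$. Number the cells bijectively by $c_{pq}\in\{1,\dots,k^2\}$. Put $v([p,q,T])=c_{pq}|T|$ and $v(N)=0$, and give all other non-empty coalitions the worth $-\Lambda$. Extend each $z\in\{\frac12,\frac32,\dots,k^2+\frac12\}^M$ to a pre-imputation $x$. If $\Lambda$ is large enough, then at all these finitely many points
$$S_{a_pb_q}(x)=[p,q,\{i\in M\mid z_i<c_{pq}\}].$$
These coalitions determine $z$. We obtain $(k^2+1)^{n-2k}=n^{(2-o(1))n}$ different classes. ∎

## 4 A Short Dual Pre-Kernel Representation

We now cover the pre-kernel by far fewer convex sets than there can be classes. Fix
$$
\lambda=\lceil\sqrt{\log n}\,\rceil,\qquad \delta=1/\lambda,\qquad K=8^{\lambda},\qquad R=3\lambda^2K,\qquad \ell=1+\lfloor\log n\rfloor .
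$$
Note that $\ell\le K$. With $\psi(m)=m^{1+\delta}$, define
$$
\theta(m)=\big\lfloor R\,(\psi(m)-\psi(m-1))\big\rfloor\quad(m\ge1),\qquad
\varphi(m)=\sum_{l=1}^m\theta(l)\quad(m\ge0).
$$
The function $\varphi$ is integer-valued and convex with $\varphi(0)=0$, hence superadditive, and $0\le\varphi\le R\psi$. For an array $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ of non-negative integers with sum $s>0$, put
$$
\Delta_\varphi=\varphi(s)+\varphi(a)+\varphi(b)+\varphi(c)+\varphi(d)-\varphi(a+b)-\varphi(c+d)-\varphi(a+c)-\varphi(b+d).
$$
The analogous inequality $\Delta_\psi\ge0$ is the subadditivity of the entropy of Havrda and Charvát (1967), see Daróczy (1970). We need that it survives the rounding with something to spare.

**Lemma 4.1.**

1. *If both row sums, or both column sums, are at least $s/K$, then $\Delta_\varphi\ge\min\{a,d\}+\min\{b,c\}$.*
2. *If $c+d<s/K$ and $b+d<s/K$, then $\Delta_\varphi\ge d$.*

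*After exchanging the rows or the columns if necessary, one of the two cases applies. In particular, $\Delta_\varphi\ge0$ always holds.*

*Proof.* The number $\Delta_\varphi$ is invariant under these exchanges and under transposition, so it suffices to prove (1) and (2).

(1) We may assume that both row sums are at least $s/K$. Let $u=\min\{a+c,b+d\}$ and $\eta_f(a,b)=f(a+b)-f(a)-f(b)$, so that
$$\Delta_f=\eta_f(a+c,b+d)-\eta_f(a,b)-\eta_f(c,d).$$
The number $\eta_\varphi(a,b)$ is a sum of $\min\{a,b\}$ differences of two values of $\theta$. It therefore deviates from $R\,\eta_\psi(a,b)$ by at most $\min\{a,b\}$. As $\min\{a,b\}+\min\{c,d\}\le u$, we get $\Delta_\varphi\ge R\Delta_\psi-2u$.

The function $H(p)=1-p^{1+\delta}-(1-p)^{1+\delta}$ is concave on $[0,1]$ and vanishes at both ends, and $H(\frac12)=1-2^{-\delta}\ge\delta/2$. Hence $H(p)\ge\delta\min\{p,1-p\}$. Moreover, $\eta_\psi(a,b)=(a+b)^{1+\delta}H(\frac a{a+b})$. Both row sums are at most $s(1-1/K)$, so their $\delta$-th powers are at most $s^\delta(1-\delta/K)$. By the concavity of $H$,
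$$
\eta_\psi(a,b)+\eta_\psi(c,d)\le(1-\delta/K)\,s^{1+\delta}H\big(\tfrac{a+c}s\big).
$$
It follows that $\Delta_\psi\ge\frac\delta K s^{1+\delta}H(\frac{a+c}s)\ge\delta^2u/K$. Thus $\Delta_\varphi\ge u\ge\min\{a,d\}+\min\{b,c\}$.

(2) Convexity gives $\varphi(a+b+c)+\varphi(a)\ge\varphi(a+b)+\varphi(a+c)$. Therefore
$$
\Delta_\varphi\ge[\varphi(s)-\varphi(s-d)]-[\varphi(b+d)-\varphi(b)]-[\varphi(c+d)-\varphi(c)].
$$
Each bracket is a sum of $d$ values of $\theta$. Since $s-d\ge s/2$, those in the first bracket are at least $R(1+\delta)s^\delta/2-1$. Those in the other two are at most $R(1+\delta)(s/K)^\delta=R(1+\delta)s^\delta/8$. Hence $\Delta_\varphi\ge d(R/4-1)\ge d$. ∎

Let $\rho$ be a real function on the collections $\mathcal H\subseteq2^N$ with $\rho(\emptyset)=0$. Writing $\mathcal H+S$ for $\mathcal H\cup\{S\}$, put
$$
\nabla\rho(\mathcal H;S,S')=\rho(\mathcal H+S)+\rho(\mathcal H+S')-\rho(\mathcal H)-\rho(\mathcal H+S+S').
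$$
The function $\rho$ is **submodular** if these numbers are all non-negative. Given $x$, list the coalitions as $S_1,\dots,S_{2^n}$ by non-increasing excess, and let $\mathcal H_k=\{S_1,\dots,S_k\}$. The **Lovász extension** of $\rho$, evaluated at the excesses, is
$$
\begin{aligned}
\hat\rho(x)&=\sum_{k}\big(\rho(\mathcal H_k)-\rho(\mathcal H_{k-1})\big)\,e(S_k,x)\\
&=\rho(2^N)\,e(S_{2^n},x)+\sum_{k<2^n}\rho(\mathcal H_k)\big(e(S_k,x)-e(S_{k+1},x)\big).
\end{aligned}\tag{4.1}
$$
It is linear in $\rho$ and does not depend on how ties are ordered. If $\rho$ is submodular, then $\hat\rho(x)$ is the maximum of the first expression in (4.1) over all orderings of the coalitions (Edmonds, 1970; Lovász, 1983).

Let $\Pi(\mathcal H)$ be the partition of $N$ in which two players share a block when no member of $\mathcal H$ separates them. For a vector $\mu$ of $n$ positive integers, define
$$
\rho_\mu(\mathcal H)=\varphi(\mu(N))-\sum_{U\in\Pi(\mathcal H)}\varphi(\mu(U)).
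$$
This is an integer analogue of the entropy polymatroid of Fujishige (1978). It is non-decreasing because $\varphi$ is superadditive. Two coalitions $S,S'$ cut a block $U$ into a $2\times2$ array of possibly empty parts $U_a,U_b,U_c,U_d$, with $\mu$-masses $a,b,c,d$. Direct substitution gives
$$
\nabla\rho_\mu(\mathcal H;S,S')=\sum_{U\in\Pi(\mathcal H)}\Delta_\varphi(a,b,c,d).\tag{4.2}
$$
By Lemma 4.1, $\rho_\mu$ is submodular. Hence $\hat\rho_\mu$ is a maximum of finitely many affine functions with gradients in $[-\varphi(\mu(N)),0]^n$.

Put $\Gamma=\varphi(2n\ell^2)$. A pair $(\mu,g)$ is **admissible** if $\mu$ is a vector of positive integers with $\mu(N)\le2n\ell^2$, and $g\in\{0,1,\dots,\Gamma\}^n$. Its **solution set** is the possibly empty polyhedron
$$
Z(\mu,g)=\mathcal I^0(v)\cap\operatorname*{argmin}_{x\in\mathbb R^n}\big\{\hat\rho_\mu(x)+\langle g,x\rangle\big\}.
$$

We want to show that the pre-kernel is a union of solution sets. Fix $y\in\mathcal Pr\mathcal K(v)$. From now on, $S_1,\dots,S_{2^n}$ and $\mathcal H_k$ refer to one fixed ordering by non-increasing excess at $y$.

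The blocks of all the partitions $\Pi(\mathcal H_k)$ are the **nodes** of a binary tree with root $N$ and the singletons as leaves. A node is split into its two children by the first coalition that separates two of its members. As in the heavy path decomposition of Sleator and Tarjan (1983), call the larger child **heavy** and the other one **light**, breaking ties arbitrarily. The **centre** of a node is the player reached from it by always passing to the heavy child. Let $D_j$ be the largest node with centre $j$. A **link** is a pair $(i,j)$ with $i\in D_j\setminus\{j\}$. We record three properties.

* **(T1)** Every player lies in at most $\ell$ of the sets $D_j$. Indeed, these sets are distinct nodes, each is the root or a light child, and a light child has at most half the size of its parent.
* **(T2)** If $(i,j)$ is a link, then the smallest node containing $i$ and $j$ has centre $j$, since it lies on the path from $D_j$ to $\{j\}$.
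* **(T3)** If the node $D$ has centre $j$, then $D_i\subseteq D_j$ for all $i\in D$. For $i\ne j$ the nodes $D_i$ and $D$ are nested, and $D\subseteq D_i$ would make $i$ the centre of $D$.

**Lemma 4.2.** *If $x\in\mathcal I^0(v)$ satisfies $\mathcal T_{ij}(y)\subseteq\mathcal T_{ij}(x)$ for all links $(i,j)$, then $x\in\mathcal Pr\mathcal K(v)$.*

*Proof.* Take any two players $i\ne j$. Let $D$ be the smallest node containing both, and let $o$ be its centre. If $o\in\{i,j\}$, the two players form a link, and their surpluses are balanced at $x$ because they are balanced at $y$.

Otherwise $(i,o)$ and $(j,o)$ are links. The first coalition that splits $D$ separates $i$ and $j$, so $t_{ij}(y)\ge\max\{t_{io}(y),t_{jo}(y)\}$. Every coalition separating $i$ and $j$ separates $o$ from one of them. Consequently,
$$
\mathcal T_{ij}(y)\subseteq\mathcal T_{io}(y)\cup\mathcal T_{jo}(y)\qquad\text{and}\qquad t_{ij}(x)\le\max\{t_{io}(x),t_{jo}(x)\}.
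$$
If $t_{io}(x)=t_{jo}(x)$, these relations give $\mathcal T_{ij}(y)\subseteq\mathcal T_{ij}(x)$, and the pair is balanced. If, say, $t_{io}(x)>t_{jo}(x)$, then no member of $\mathcal T_{io}(x)$ separates $j$ from $o$. Hence $\mathcal T_{io}(x)\subseteq\mathcal T_{ij}(x)$. As $\mathcal T_{io}(x)$ meets $\mathcal G_{io}$ and $\mathcal G_{oi}$, it meets $\mathcal G_{ij}$ and $\mathcal G_{ji}$, and the pair is again balanced. ∎

**Proposition 4.1.** *For every $y\in\mathcal Pr\mathcal K(v)$ there is an admissible pair $(\mu,g)$ with $y\in Z(\mu,g)\subseteq\mathcal Pr\mathcal K(v)$.*

*Proof.* *Step 1: the vector $\mu$.* For every link $(i,j)$ fix a coalition $S^{ij}\in\mathcal T_{ij}(y)$. Consider the vectors $\mathbf 1_S-\mathbf 1_{S^{ij}}$, where $(i,j)$ is a link and $S\in\mathcal T_{ij}(y)$. Choose among them a basis of their span, and remember for each basis vector one link from which it arose. Let $w_i$ be one plus the number of basis vectors whose link has first entry $i$. Then $w(N)\le2n$.

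For each link form a list $\mathcal L_{ij}$ of exactly $w_i$ members of $\mathcal T_{ij}(y)$, repetitions allowed. The list shall include $S^{ij}$ and the coalitions $S$ of all basis vectors of this link. Then:

> $(*)$ If $x\in\mathcal I^0(v)$ and, for every link, all members of $\mathcal L_{ij}$ lie in $\mathcal T_{ij}(x)$, then $x\in\mathcal Pr\mathcal K(v)$.

Indeed, $x-y$ is then orthogonal to the basis, and hence to all the vectors considered. So all members of $\mathcal T_{ij}(y)$ have the same excess at $x$ as $S^{ij}$, and Lemma 4.2 applies.

Put $\mu_j=\ell\,w(D_j)$. From (T1) and (T3) we get
$$
\mu(N)\le2n\ell^2,\qquad \mu(D)\le\ell\mu_j\quad\text{for every node $D$ with centre }j.\tag{4.3}
$$
Give the link $(i,j)$ the weight $w_i$. By (T1), the links involving a player $j$ have total weight at most $(\ell-1)w_j+w(D_j)\le\mu_j$. Thus the total weight $r(X,Y)$ of the links between two disjoint sets $X$ and $Y$ satisfies
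$$
r(X,Y)\le\min\{\mu(X),\mu(Y)\}.\tag{4.4}
$$

*Step 2: removing the links from $\rho_\mu$.* Let $\iota_{ij}(\mathcal H)$ be $1$ if some member of $\mathcal H$ separates $i$ and $j$, and $0$ otherwise. Then $\hat\iota_{ij}=t_{ij}$. Define the integer-valued function
$$
\rho=\rho_\mu-\sum_{\text{links }(i,j)}w_i\,\iota_{ij}.
$$
It need not be submodular, but we claim that
$$
\nabla\rho(\mathcal H;S_k,S')\ge0\qquad\text{for all $k$, all }\mathcal H\supseteq\mathcal H_{k-1}\text{ and all }S'.\tag{4.5}
$$
The number $\nabla\iota_{ij}(\mathcal H;S_k,S')$ is $1$ if $i$ and $j$ share a block of $\Pi(\mathcal H)$ and are separated by both $S_k$ and $S'$. Otherwise it is $0$. By (4.2), it therefore suffices to show for each block $U\in\Pi(\mathcal H)$ that
$$\Delta_\varphi(a,b,c,d)\ge r(U_a,U_d)+r(U_b,U_c).$$

In case (1) of Lemma 4.1 this follows from (4.4). Otherwise we relabel the parts so that case (2) applies, and get $\Delta_\varphi\ge d\ge r(U_a,U_d)$. Suppose that a link $(i,j)$ joins $U_b$ and $U_c$. Let $D$ be the block of $\Pi(\mathcal H_{k-1})$ containing $U$. Since $S_k$ separates $i$ and $j$, the node $D$ is the smallest one containing both. By (T2) its centre is $j$, so (4.3) gives $\mu_j\ge\mu(D)/\ell\ge\mu(U)/K$. This contradicts $b,c<\mu(U)/K$. Hence $r(U_b,U_c)=0$, and (4.5) is proved.

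Put $c_k=\rho(\mathcal H_k)-\rho(\mathcal H_{k-1})$, and let $\mathcal H$ be any collection. Adding its members to $\mathcal H_{k-1}$ one at a time, we obtain from (4.5)
$$\rho(\mathcal H\cup\mathcal H_k)-\rho(\mathcal H\cup\mathcal H_{k-1})\le c_k .$$
The left side vanishes when $S_k\in\mathcal H$. Summing over $k$ gives $\rho(2^N)-\rho(\mathcal H)\le\sum_{S_k\notin\mathcal H}c_k$. Since $\sum_kc_k=\rho(2^N)$, this means $\sum_{S_k\in\mathcal H}c_k\le\rho(\mathcal H)$, with equality for $\mathcal H=2^N$. The second expression in (4.1), applied to both sides, now yields
$$
\sum_kc_k\,e(S_k,x)\le\hat\rho(x)\qquad\text{for all }x\in\mathbb R^n.\tag{4.6}
$$
Equality holds at $y$ by the definition of the $c_k$.

*Step 3: the vector $g$.* Consider the affine function
$$
F(x)=\sum_kc_k\,e(S_k,x)+\sum_{\text{links }(i,j)}\ \sum_{S\in\mathcal L_{ij}}e(S,x).
$$
Its gradient is an integer vector $-g$. As $\mathcal L_{ij}$ has $w_i$ entries,
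$$
\hat\rho_\mu(x)-F(x)=\Big[\hat\rho(x)-\sum_kc_k\,e(S_k,x)\Big]+\sum_{\text{links }(i,j)}\ \sum_{S\in\mathcal L_{ij}}\big[t_{ij}(x)-e(S,x)\big].
$$
All brackets are non-negative, and all vanish at $y$. Thus $y$ minimizes $\hat\rho_\mu+\langle g,\cdot\rangle$ on $\mathbb R^n$, and all brackets vanish at every other minimizer. By $(*)$ we have $y\in Z(\mu,g)\subseteq\mathcal Pr\mathcal K(v)$.

Finally, $F\le\hat\rho_\mu$, and the affine pieces of $\hat\rho_\mu$ have gradients in $[-\Gamma,0]^n$. Letting the $i$-th coordinate tend to $\pm\infty$ shows that $0\le g_i\le\Gamma$. Together with (4.3), this makes $(\mu,g)$ admissible. ∎

**Theorem 4.1.** *There are at most $n^n\,2^{O(n\sqrt{\log n})}$ admissible pairs, and the pre-kernel of every $n$-person game is the union of the solution sets contained in it. In particular, it is a union of at most $n^{(1+o(1))n}$ polytopes.*

*Proof.* There are $\binom{2n\ell^2}{n}\le(6\ell^2)^n$ choices of $\mu$ and $(\Gamma+1)^n$ choices of $g$, where
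$$\Gamma\le R\,(2n\ell^2)^{1+\delta}=n\,2^{O(\sqrt{\log n})}.$$
The rest follows from Proposition 4.1 and the compactness of the pre-kernel. ∎

## 5 Games with Many Pre-Kernel Points

To show that Theorem 4.1 is sharp, we encode orderings of almost all players as pre-kernel points. The construction is economical because the $2k$ players in $A\cup B$ provide $k^2$ cells, and nearly every cell can enforce an equation of its own.

Let $|M|=m\ge2$ and $\kappa(T)=-|T|(m-|T|)$. A **ranking** is a vector $z\in\mathbb R^M$ whose coordinates are $1-m,\,3-m,\dots,m-1$ in some order, that is, a vertex of a centred permutohedron. Its **initial segments** are the sets of its $p$ lowest players, for $1\le p\le m$. For non-empty $T$ we have $z(T)\ge\kappa(T)$, with equality exactly for the initial segments. The negative coordinates of a ranking sum to $-\lfloor m^2/4\rfloor$.

Let $\beta=\lceil\log m\rceil$. Using binary digits, fix sets $U_1,\dots,U_\beta\subseteq M$ such that any two players of $M$ are separated by one of them. A **signature** is a vector $\sigma\in\mathbb Z^\beta$ with all $|\sigma_l|\le m^2/4$. There are at most $m^{2\beta}$ signatures, and every ranking has a signature $(z(U_l))_l$.

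An **instance** consists of a signature $\sigma$ and $r\ge0$ collections $\mathcal F_1,\dots,\mathcal F_r$ of non-empty subsets of $M$. A ranking is **feasible** if it has signature $\sigma$ and has an initial segment in each of these collections. We express feasibility by $m+r+2\beta$ **conditions** of the form
$$
\max_{T\in\mathcal F}\{u(T)-z(T)\}=0,
$$
where $\max\emptyset=-\infty$. They are the following:

* **(a)** for $p=1,\dots,m$, the collection of all $p$-subsets of $M$, with $u=\kappa$;
* **(b)** each of $\mathcal F_1,\dots,\mathcal F_r$, with $u=\kappa$;
* **(c)** for $l=1,\dots,\beta$, the collection $\{U_l\}$ with $u=\sigma_l$, and the collection $\{M\setminus U_l\}$ with $u=-\sigma_l$.

The conditions (a) say that the $p$ smallest coordinates sum to $-p(m-p)$ for each $p$, which means that $z$ is a ranking. Hence a vector $z\in\mathbb R^M$ satisfies all conditions if, and only if, it is a feasible ranking.

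Choose $k\ge4$ with $k(k-3)\ge m+r+2\beta$. The cells $(p,p)$ and $(p,p+1)$ are called **neutral**. Each cell $(p,p+2)$ receives the condition $z(M)=0$, which is the last one under (a). Each of the remaining $k(k-3)$ cells receives one condition, in such a way that every condition occurs.

Let $W=m^2$. In a neutral cell, put $u_{pq}(\emptyset)=0$ and $u_{pq}(T)=-W$ for $T\neq\emptyset$. In a cell with the condition $(\mathcal F,u)$, put $u_{pq}(T)=u(T)$ for $T\in\mathcal F$ and $u_{pq}(T)=1-W$ otherwise. Since $m^2/4<W-1$, we have $|u_{pq}|\le W$ in all cells, and $u_{pq}\ge1-W$ in the non-neutral ones. Set
$$
E=(2m+1)W,\qquad\alpha_0=20E,\qquad L=(k-3)\alpha_0,\qquad\Lambda=(k-1)\alpha_0+\lfloor m^2/4\rfloor .
$$
For $\varepsilon\in[0,1]$, define a game with $n=m+2k$ players by
$$
v_\varepsilon(S)=\begin{cases}0&\text{if }|S|\le1\text{ or }S=N,\\ u_{pq}(T)-L-\varepsilon&\text{if }S=[p,q,T],\\ -\Lambda&\text{otherwise.}\end{cases}
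$$
Marked coalitions have worth in $[-\Lambda,-1]$, and $L\ge5kE$. For a ranking $z$, let $y^z$ be the pre-imputation that pays $\alpha_0$ to each player of $A$, pays $-\alpha_0$ to each player of $B$, and equals $z$ on $M$.

**Proposition 5.1.** *We have*
$$
\mathcal Pr\mathcal K(v_0)=\{\mathbf 0\}\cup\{y^z\mid z\text{ is a feasible ranking}\},
$$
*and $\mathcal Pr\mathcal K(v_\varepsilon)=\{\mathbf 0\}$ for $0<\varepsilon\le1$. For every $\varepsilon\in[0,1]$, the origin is the pre-nucleolus, and its payoff equivalence class contains all $x$ with $\|x\|_1<1/2$.*

*Proof.* If $\|x\|_1<1/2$, then $\{i\}$ is the only maximizer of the excess in $\mathcal G_{ij}$. At the origin no excess is positive, whereas at any other pre-imputation some singleton has positive excess. This proves the last sentence, and shows that the origin lies in the pre-kernel.

Let $y\ne\mathbf 0$ be in $\mathcal Pr\mathcal K(v_\varepsilon)$, and let $z$ be its restriction to $M$. The largest excess $t$ at $y$ is positive. Call a coalition **top** if it has excess $t$; thus $\emptyset$ and $N$ are not top. By the pre-kernel property, whenever a top coalition lies in $\mathcal G_{ij}$, another one lies in $\mathcal G_{ji}$. In particular, every player belongs to a top coalition.

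*Step 1: a top coalition containing a player with positive payoff is marked, and every player is missed by some marked top coalition.*

Let $y_i>0$. Then $\{i\}$ has negative excess. Removing $i$ from a coalition of worth $-\Lambda$ increases the excess, because no worth is below $-\Lambda$. This proves the first assertion. Since some player has positive payoff, a marked top coalition $S$ exists. From $y(S)=v_\varepsilon(S)-t<0=y(N)$ we obtain a player $i\notin S$ with $y_i>0$. For each $j\in S$ there is a top coalition in $\mathcal G_{ij}$, which is marked and misses $j$. The other players are missed by $S$.

*Step 2: $|z_i|\le2W$ for all $i\in M$.*

If $z_i>2W$, then $i$ lies in a marked top coalition, and removing $i$ would increase the excess. If $z_i<-2W$, take a marked top coalition that misses $i$; adding $i$ would increase the excess.

It follows that $|z(M)|\le E$, and that $f_{pq}(z)=\max_{T\subseteq M}\{u_{pq}(T)-z(T)\}$ lies in $[-E,E]$. The largest excess in the cell $(p,q)$ is
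$$
f_{pq}(z)-y_{a_p}+y_{b_q}-y(B)-L-\varepsilon.\tag{5.1}
$$
Call the cell top if this number equals $t$. Comparing a top cell $(p,q)$ with the cells $(p',q)$ and $(p,q')$ gives
$$
y_{a_p}\le\min_{a\in A}y_a+2E,\qquad y_{b_q}\ge\max_{b\in B}y_b-2E.\tag{5.2}
$$

*Step 3: all players of $A$ have positive payoff.*

Suppose that $\min_{a\in A}y_a\le0$. Every player of $A$ with positive payoff lies in a marked top coalition, so (5.2) gives $y_a\le2E$ for all $a\in A$. Then $y(B)\ge-(2k+1)E$, and hence $\max_{b\in B}y_b\ge-3E$. Every player of $B$ is missed by a marked top coalition, so (5.2) gives $y_b\ge-5E$ for all $b\in B$. For a top cell $(p,q)$ we conclude that
$$
t\le E-y_{a_p}+5(k-1)E-L<-y_{a_p}=e(\{a_p\},y),
$$
which is impossible.

*Step 4: $z$ is a feasible ranking.*

Let $(p,q)$ be a top cell, and let $p'\ne p$ and $q'\ne q$. The coalitions of the cell $(p,q)$ contain $b_{q'}$ but not $a_{p'}$. So some top coalition contains $a_{p'}$ but not $b_{q'}$. It is marked by Steps 1 and 3, and therefore $(p',q')$ is a top cell. Applying this twice shows that all cells are top.

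The neutral cells share one function $f_{pq}$. Comparing (5.1) for the cells $(p,p)$, $(p,p+1)$ and $(p+1,p+1)$ shows that $y$ is constant on $B$ and on $A$. Hence all $f_{pq}(z)$ have a common value $\tau$. A non-neutral cell gives $\tau\ge1-W-z(T)$ for all $T$. In a neutral cell the maximum can therefore be attained only at $T=\emptyset$, so $\tau=0$.

The cells with the conditions (a) now give $z(T)\ge\kappa(T)\ge-m^2/4$ for all $T$. So every term $1-W-z(T)$ is negative, and $f_{pq}(z)=0$ means that the condition of the cell $(p,q)$ holds. Thus $z$ is a feasible ranking.

*Step 5: $\varepsilon=0$ and $y=y^z$.*

Since $z(M)=0$, the vector $y$ equals some $\alpha$ on $A$ and $-\alpha$ on $B$. By (5.1),
$$t=(k-2)\alpha-(k-3)\alpha_0-\varepsilon .$$
A singleton in $B$ has excess $\alpha$, and $B\cup\{i\in M\mid z_i<0\}$ has excess $k\alpha-(k-1)\alpha_0$. Both numbers are at most $t$, which means
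$$
(k-3)(\alpha-\alpha_0)\ge\varepsilon\qquad\text{and}\qquad2(\alpha_0-\alpha)\ge\varepsilon .
$$
Hence $\alpha=\alpha_0$ and $\varepsilon=0$.

*Step 6: the converse.*

Let $\varepsilon=0$, and let $z$ be feasible. Then $f_{pq}(z)=0$ in all cells, so the largest excess at $y^z$ in every cell is $\alpha_0$. Singletons have excess at most $\alpha_0$. Coalitions of worth $-\Lambda$ have excess at most $-\Lambda+k\alpha_0+\lfloor m^2/4\rfloor=\alpha_0$. It remains to find a coalition of excess $\alpha_0$ in every $\mathcal G_{ij}$.

* For $i=a_p$ and $j=b_q$, use the cell $(p,q)$.
* For all other pairs with $i\in A\cup B$, use a suitable $[p,p,\emptyset]$.
* For $i\in M$ and $j\in A\cup B$, use a suitable $[p,p+2,M]$.
* For $i,j\in M$, one of the sets $T$ in the conditions (c) contains $i$ but not $j$. Use $[p,q,T]$ in a cell with that condition.

So all maximum surpluses at $y^z$ equal $\alpha_0$. ∎

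**Theorem 5.1.** *For all large $n$ there is a superadditive $n$-person game whose pre-kernel is finite and has at least $n!\,2^{-O(\sqrt n\log n)}$ points.*

*Proof.* Take $r=0$, $k=3+\lceil\sqrt{3n}\,\rceil$ and $m=n-2k$. Then $k(k-3)\ge3n\ge m+2\beta$. Some signature is shared by at least $m!/m^{2\beta}=n!\,2^{-O(\sqrt n\log n)}$ rankings. Apply Proposition 5.1 to $v_0$ with this signature. Finally, subtract $\Lambda$ from the worth of every coalition other than $\emptyset$ and $N$. This lowers all maximum surpluses by the same amount, so it preserves the pre-kernel, and it makes the game superadditive. ∎

Together with Theorem 4.1, this settles the order of growth.

**Corollary 5.1.** *Each of the following quantities has maximum $n^{(1+o(1))n}$ over all $n$-person games:*

1. *the number of isolated points of the pre-kernel;*
2. *the number of its connected components;*
3. *the least number of convex sets, or of polytopes, whose union is the pre-kernel.*

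*The same holds for the kernels of superadditive games.*

**Example 5.1.** Take $M=\{1,2\}$, $U_1=\{1\}$, $\sigma_1=1$, $r=0$ and $k=4$. We obtain ten-person games with $\alpha_0=L=400$ and $\Lambda=1201$. For $\varepsilon>0$ the pre-kernel of $v_\varepsilon$ is the origin, while $v_0$ has the second pre-kernel point
$$(400,400,400,400,-400,-400,-400,-400,1,-1).$$

Theorems 4.4 and 5.1 of Meinhardt (2015) state that a single-valued pre-kernel, lying in a class with non-empty interior, remains single-valued in the related games. These games arise from changes that preserve $v(N)$ and all differences $v(S_{ij})-v(S_{ji})$, and that alter no worth by more than a constant $\mathsf C$. The constant is computed from the largest sublevel set of the quadratic function of the class that fits into the class.

Take $v_\varepsilon$ as the default game. The class of the origin has $S_{ij}=\{i\}$, and its quadratic function is $\sum_{i<j}(x_i-x_j)^2+x(N)^2=n\|x\|_2^2$. By Proposition 5.1, the class contains a ball about the origin that does not depend on $\varepsilon$. So $\mathsf C$ is bounded away from zero as $\varepsilon\to0$. The difference $v_0-v_\varepsilon$ vanishes on the singletons and on $N$, and its maximum norm is $\varepsilon$. For small $\varepsilon$, the game $v_0$ is therefore a related game with two pre-kernel points. The default point is replicated, but the uniqueness asserted in the two theorems fails. #

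## 6 On the Complexity of Single-Valuedness

In this section a game is given by the table of its $2^n$ worths, each a rational number of at most $b$ bits.

**Theorem 6.1.** *In time $n^{(1+o(1))n}\,b^{O(1)}$ one can list admissible pairs whose solution sets have the pre-kernel as their union, and decide whether the pre-kernel is a single point.*

*Proof.* The numbers $\theta(1),\dots,\theta(2n\ell^2)$ are integer parts of explicit algebraic numbers of degree at most $\lambda^2$. They can be tabulated in time polynomial in $n$.

Fix an admissible pair $(\mu,g)$. The affine pieces of $\hat\rho_\mu$ have encoding length polynomial in $n$ and $b$, since at most $n-1$ coefficients in the first expression of (4.1) are non-zero. Sorting the excesses at $x$ produces a piece that is maximal at $x$. This solves the separation problem for the epigraph of $\hat\rho_\mu$.

Linear optimization over a rational polyhedron, given by a separation oracle and a bound on the encoding length of its inequalities, takes oracle-polynomial time (Grötschel et al., 1988, Chap. 6). Hence, in time $2^{O(n)}b^{O(1)}$, we can compute the minimum of $\hat\rho_\mu+\langle g,\cdot\rangle$ or detect that there is none. Within the same bound we can test whether $Z(\mu,g)$ is empty, and minimize over $Z(\mu,g)$ a coordinate, its negative, or a function $s_{ji}-e(S,\cdot)$.

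A non-empty $Z(\mu,g)$ lies in the pre-kernel if, and only if,
$$
\inf_{x\in Z(\mu,g)}\{s_{ji}(x)-e(S,x)\}\ge0\qquad\text{for all }i\ne j\text{ and all }S\in\mathcal G_{ij}.
$$
These are $2^{O(n)}$ problems of the kind just described. We run through all admissible pairs and keep those that pass the test. By Theorem 4.1 their solution sets cover the pre-kernel, and the total time is as claimed. The pre-kernel is a single point exactly when every coordinate has the same minimum and maximum over the union of these sets. ∎

For $q\ge3$, let $\gamma_q$ be the infimum of all $\gamma$ such that satisfiability of $q$-CNF formulas with $V$ variables can be decided in time $O(2^{\gamma V})$. The **Exponential Time Hypothesis** (ETH) asserts that $\gamma_3>0$. The **Strong Exponential Time Hypothesis** (SETH) asserts that $\gamma_q\to1$ as $q\to\infty$ (Impagliazzo and Paturi, 2001).

We use the Sparsification Lemma of Impagliazzo et al. (2001). For all $q$ and $\eta>0$ there is a constant $C$ with the following property: in time $2^{\eta V}V^{O(1)}$, a $q$-CNF formula can be written as a disjunction of at most $2^{\eta V}$ such formulas in the same variables, each with at most $CV$ clauses. Letting one element of an ordering carry logarithmically many bits is the usual route to lower bounds of order $2^{n\log n}$ (cf. Lokshtanov et al., 2018). The encoding below loses only a vanishing fraction of these bits.

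**Theorem 6.2.** *Let $\gamma>0$. If single-valuedness of the pre-kernel can be decided in time $n^{\gamma n}b^{O(1)}$, then $\gamma_q\le\gamma$ for all $q$. Hence SETH excludes every $\gamma<1$, and ETH excludes time $n^{o(n)}b^{O(1)}$.*

*This remains true for superadditive games with integer worths of absolute value $O(n^4)$ whose pre-nucleolus is the origin and is an interior point of its payoff equivalence class.*

*Proof.* Consider first a $q$-CNF formula with $V$ variables and $r\le CV$ clauses. Let $m$ be the least integer with $m\lfloor\log m\rfloor\ge V$, and put $d=\lfloor\log m\rfloor$. Then $m\log m=(1+o(1))V$. After adding dummy variables, divide the variables into $m$ groups of $d$ each. A truth assignment is now a sequence $\xi_1,\dots,\xi_m\in\mathbb F_2^d$.

Take a labelling $\chi:M\to\mathbb F_2^d$, and write $\chi(T)=\sum_{i\in T}\chi(i)$. A ranking with initial segments $T_1\subset\dots\subset T_m$ defines the assignment $\xi_p=\chi(T_p)$. A given assignment arises from some ranking whenever the multiset of labels equals the multiset of the differences $\xi_p-\xi_{p-1}$, where $\xi_0=0$. There are at most $\binom{m+2^d-1}{m}\le4^m$ multisets, and we fix one labelling for each.

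Given $\chi$, associate with each clause the collection of those non-empty $T\subseteq M$ for which assigning $\chi(T)$ to the group with number $|T|$ makes some literal of the clause true. The assignment of a ranking satisfies the clause exactly when one of its initial segments lies in this collection. Hence the formula is satisfiable if, and only if, for one of our labellings and one signature the resulting instance has a feasible ranking. By Proposition 5.1, this happens exactly when one of the corresponding games $v_0$ has more than one pre-kernel point.

There are at most $4^mm^{2\beta}=2^{o(V)}$ of these games. We can take $k=O(\sqrt V)=o(m)$, so that $n=(1+o(1))m$ and $n\log n=(1+o(1))V$. Each table can be written down in time $2^{O(n)}=2^{o(V)}$, and its entries are integers of absolute value at most $\Lambda=O(n^4)$. The assumed algorithm therefore decides the formula in time $2^{(\gamma+o(1))V}$. The Sparsification Lemma gives $\gamma_q\le\gamma+\eta$ for every $\eta>0$, and so $\gamma_q\le\gamma$.

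For the last assertion, subtract $\Lambda$ from the worths as in the proof of Theorem 5.1. This changes neither the pre-kernel, nor the pre-nucleolus, nor the payoff equivalence classes, and Proposition 5.1 supplies the stated properties. ∎

**Corollary 6.1.** *Under ETH, deciding single-valuedness of the pre-kernel from the table of the game is not possible in polynomial time, and it is neither NP-hard nor coNP-hard.*

*Proof.* A polynomial algorithm would run in time $2^{O(n)}b^{O(1)}$, contrary to Theorem 6.2. By Theorem 6.1, inputs of length $I$ are decided in time $I^{O(\log\log I)}$. Either kind of hardness would therefore solve 3-SAT in time $V^{O(\log\log V)}$, contrary to ETH. ∎

## 7 Concluding Remarks

The partition into payoff equivalence classes can have $n^{(2+o(1))n}$ members. The pre-kernel needs $n^{(1+o(1))n}$ convex pieces in the worst case, and under SETH this is also the time needed to recognize that it is a single point. Knowing the pre-nucleolus, and knowing that it is interior to its class, does not lower this exponent. The algorithm of Theorem 6.1 serves to determine the exponent and is not proposed for practical use.

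Two questions remain open. First, our bounds on the number of pieces differ by a factor $2^{O(n\sqrt{\log n})}$, and we do not know whether $C^n\,n!$ polytopes always suffice for some constant $C$. Second, the points constructed in Theorem 5.1 depend on exact ties and disappear in the games $v_\varepsilon$. It would be of interest to know how many isolated pre-kernel points can persist on an open set of games.
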